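# A polynomial size–accuracy lower bound for the trust region subproblem with intersecting high-rank quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the trust region subproblem with additional quadratic constraints. If the added constraints are linear and non-intersecting, a single semidefinite relaxation is known to be exact for all objectives. We show that intersecting quadratic constraints can rule out even small approximate relaxations. Suppose that two constraints and the unit sphere meet transversally at a point where the other constraints are slack, and that every nontrivial linear combination of their three Hessians has rank at least 1036. Then, for this fixed feasible set, every objective-independent semidefinite relaxation with error at most $\epsilon$ on all normalized objectives has size $\Omega(\epsilon^{-1/45})$. The exponent can be taken arbitrarily close to $1/4$ when the rank is large enough. The proof also gives explicit integer matrices of bounded rank whose positive semidefinite rank grows as a power of their size.

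**Keywords** Trust-region subproblem · Semidefinite programming · Nonconvex quadratic programming · Extended formulations · Positive semidefinite rank

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 52A27

## 1 Introduction

The trust region subproblem, which minimizes a quadratic function over the unit ball, has an exact semidefinite programming (SDP) relaxation. We ask how much of this property survives in the extension

$$v(E_m):=\min_x\left\{x^TQx+c^Tx:\ \begin{array}{c}\|x\|\le1\\ x^TA_ix+a_i^Tx\le b_i\ \ (i=1,\dots,m)\end{array}\right\},\tag{$E_m$}$$

where each $A_i$ is a symmetric $n\times n$ matrix. Let $F$ denote the feasible set.

For linear constraints, Sturm and Zhang [22] found an exact relaxation when $m=1$. Burer and Anstreicher [6] treated two parallel constraints and showed that their relaxation can have a gap when the constraints intersect. Burer and Yang [8] proved that one relaxation is exact for any number of non-intersecting linear constraints. Exactness also holds when disjoint ellipsoids are removed from the interior of the ball [23].

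For intersecting quadratic constraints, increasingly strong relaxations have been developed [1, 6, 7]. Moreover, for fixed $m$, Bienstock [3] computes an $\epsilon$-feasible, $\epsilon$-optimal solution in time polynomial in the input size and $\log(1/\epsilon)$, by algebraic methods. It is natural to hope for a relaxation of comparable size. This would be nearly as useful as an exact one, and there are precedents. The second-order cone has polyhedral approximations of size logarithmic in $1/\epsilon$ [2], and the matrix logarithm has similarly small SDP approximations [12].

To make the question precise, call $\mathcal R$ a *semidefinite relaxation of size $r$* if it contains $(x,xx^T)$ for all $x\in F$ and is an affine image of the solution set of a linear matrix inequality of order $r\ge1$. Auxiliary variables and arbitrary real coefficients are allowed. Linear and second-order cone constraints are included as diagonal blocks. As in all the relaxations above, $\mathcal R$ does not depend on the objective. We say that $\mathcal R$ has *error at most $\epsilon$* if

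$$\inf\{Q\bullet X+c^Tx:(x,X)\in\mathcal R\}\ \ge\ v(E_m)-\epsilon\qquad\text{whenever }\|Q\|^2+\|c\|^2\le1 .$$

Two kinds of obstruction to small SDP formulations are known. Scheiderer [21] proved that some convex semialgebraic sets have no exact formulation, and further examples appear in [4, 11, 20]. These results give no rate of growth in $1/\epsilon$. Lee, Raghavendra and Steurer [18] and Kothari and Lin [17] prove strong lower bounds for approximate formulations, but theirs grow with the dimension. Neither kind excludes relaxations of size $O(\log(1/\epsilon))$ for a fixed $F$.

In this paper, we exclude them. Suppose that two constraints meet transversally on the unit sphere, at a point where the others are slack. Suppose also that every nontrivial combination of $I,A_1,A_2$ has rank at least $54D+64$, where $D\ge18$. We prove that every relaxation with error at most $\epsilon$ has size

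$$\Omega(\epsilon^{-\theta})\qquad\text{for every }\ \theta<\theta_D:=\frac{D-17}{4(D-7)} .$$

Discretizing $F$ gives size $O(\epsilon^{-n})$, so the optimal size grows polynomially in $1/\epsilon$. In particular, it is exponential in the number of correct digits. For large $n$, the rank condition is generic, and the theorem applies to arbitrarily small convex perturbations of two intersecting linear constraints. To our knowledge, this is the first lower bound polynomial in $1/\epsilon$ for SDP approximations of any fixed convex semialgebraic set. The last section extends the result to quartic forms and to explicit integer matrices.

## 2 Scheiderer's argument revisited

To motivate the proof, we recall the obstruction of [21], in the form given by Fawzi [11]. Only the definition and the two stated properties of $P$ below are used later.

For $z=(z_1,z_2,z_3)$, let

$$P(z_0,z):=(z_1^2-z_2^2)^2+z_3^4+2z_0^2(z_1^2+z_2^2)-4z_0z_3(z_1^2-z_2^2).\tag{1}$$

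In the variables $z_0,\ z_1\pm z_2,\ z_3$, this is the quartic form of Choi and Lam [9]. It is nonnegative, and it is not a sum of squares of polynomials. Hence $P(1,z)$ is not a sum of squares either.

An exact SDP formulation for the nonnegative polynomials $t\mapsto P(\delta,t-y)$ yields positive semidefinite matrices with

$$P(\delta,t-y)=U_\delta(y)\bullet V(t)=\|U_\delta(y)^{1/2}V(t)^{1/2}\|^2 .$$

One can choose $V$ semialgebraic, so that $V^{1/2}$ is smooth near a generic point. Zooming in on that point as $\delta\to0$ makes $P(1,z)$ a sum of squares, a contradiction. The argument does not say how far one must zoom, and so it gives no useful bound on the error.

We replace genericity by two quantitative steps. The first makes the *other* factor smooth. Consider $P(\delta,t-\Gamma u-\beta)$, where $u\in\mathbb R^D$ is an additional variable and $(\Gamma,\beta)$ are parameters. For fixed $u$, all parameters with $\Gamma u+\beta=y$ give the same function of $t$, so we may average their matrices $U$. This average is a Radon transform. For a typical $u$, it has roughly $D/2$ derivatives in $y$, however irregular $U$ may be. The mechanism is familiar from averaging lemmas [13], and it is akin to the use of low-dimensional bilinear forms in [16]. We will need a twisted version of it, because only two quadratic constraints are available besides the ball.

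The second step dispenses with the smoothness of $V$. As in [18], we apply a functional that is nonnegative on squares and negative on $P$. This produces a smooth matrix function with a negative eigenvalue at every point of a cube. If the matrices have small order, a dimension count assembles the eigenvectors into a slowly varying vector function, and this gives the contradiction.

## 3 Preliminaries

We write $\mathbb S^r_+$ for the cone of real positive semidefinite matrices of order $r$, and $\|\cdot\|$ for the Euclidean and Frobenius norms. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\epsilon$, $\delta$, $r$, or the integer $\Lambda$ used below. Set

$$g_0(x):=1-\|x\|^2,\qquad g_i(x):=b_i-a_i^Tx-x^TA_ix\quad(i=1,\dots,m).$$

We fix an integer $D\ge18$ and state our two assumptions. The constraints need not be convex.

**Assumption 1** There is a point $\bar x$ with $g_0(\bar x)=g_1(\bar x)=g_2(\bar x)=0$ and $g_i(\bar x)>0$ for $i>2$, at which $\nabla g_0,\nabla g_1,\nabla g_2$ are linearly independent.

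**Assumption 2** Every nontrivial linear combination of $I,A_1,A_2$ has rank at least $54D+64$.

The first three lemmas are standard. Lemma 1 is the factorization principle of [14], and Lemma 2 is a rescaling in the spirit of [5].

**Lemma 1** *Let $\mathcal R\ne\emptyset$ be an affine image of the solution set of a linear matrix inequality of order $r$. There are matrices $V_z\in\mathbb S^{r+1}_+$ for the points $z\in\mathcal R$, and $U_\phi\in\mathbb S_+^{r+1}$ for the affine functions $\phi$ that are nonnegative on $\mathcal R$, such that $\phi(z)=U_\phi\bullet V_z$.*

*Proof* Let the inequality be $\mathcal A(\xi)\succeq0$. Restrict $\xi$ to the affine hull of the solution set. The kernel of $\mathcal A$ at a relative interior point is annihilated by $\mathcal A$ throughout this affine hull. After deleting that kernel, the inequality is strictly feasible. SDP duality then expresses $\phi$, as a function of $\xi$, in the form $U\bullet\mathcal A(\xi)+\mu$ with $U\succeq0$ and $\mu\ge0$. Take $U_\phi=\operatorname{Diag}(U,\mu)$ and $V_z=\operatorname{Diag}(\mathcal A(\xi),1)$ for any feasible preimage $\xi$ of $z$, padded with zeros. □

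**Lemma 2** *Let finitely many matrices $U_i,V_j\in\mathbb S^r_+$ satisfy $U_i\bullet V_j\le C_0$. Without changing these inner products, they can be replaced by matrices in $\mathbb S^r_+$ with $\operatorname{trace}(U_i)\le C_0$ and $\operatorname{trace}(V_j)\le r$.*

*Proof* Compress all the matrices to the sum of the ranges of the $V_j$. Let $\bar V\succ0$ maximize the determinant over the convex hull of the $V_j$. First-order optimality gives $\operatorname{trace}(\bar V^{-1}V_j)\le r$, and clearly $U_i\bullet\bar V\le C_0$. Use $\bar V^{1/2}U_i\bar V^{1/2}$ and $\bar V^{-1/2}V_j\bar V^{-1/2}$, padded with zeros. □

**Lemma 3** *For every integer $N\ge2$, there are finitely many points $z^l\in\mathbb R^3$ and weights $\nu_l\in\mathbb R$ such that*

$$\sum_l\nu_lP(1,z^l)=-2\qquad\text{and}\qquad\sum_l\nu_l\,f(z^l)^2\ge0$$

*for all real polynomials $f$ of degree at most $N$.*

*Proof* The sums of squares form a closed convex cone in the space of polynomials of degree at most $2N$. Separate $P(1,z)$ from this cone, and note that point evaluations span the dual space. □

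The next lemma is the only place where the assumptions are used. It finds any prescribed pair of quadratic forms of moderate rank inside the constraints. Its first paragraph adapts a Helly-type argument for higher-rank numerical ranges [19].

**Lemma 4** *Let $q_1,q_2$ be quadratic forms in a vector $w$ whose kernels intersect trivially, with $\operatorname{rank}(q_1)+\operatorname{rank}(q_2)=L:=6D+7$. Under Assumptions 1 and 2, there are $\hat x\in\mathbb R^n$, $\lambda\in\mathbb R^2$, $R>0$, and an injective linear map $E$ such that, for all $w$,*

$$g_0(\hat x+Ew)=R^2-\|Ew\|^2,\qquad (g_j-\lambda_jg_0)(\hat x+Ew)=q_j(w)\quad(j=1,2).\tag{2}$$

*Moreover, $g_i(\hat x+Ew)>0$ whenever $i>2$ and $\|Ew\|\le R$.*

*Proof* For a unit vector $\alpha\in\mathbb R^2$, let $\mu(\alpha)$ be the $(3L+1)$st largest eigenvalue of $\alpha_1A_1+\alpha_2A_2$. Let $\lambda$ minimize the convex, coercive function $\max_{\|\alpha\|=1}\{\alpha^T\lambda-\mu(\alpha)\}$, and put

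$$A(\alpha):=\alpha_1(A_1-\lambda_1I)+\alpha_2(A_2-\lambda_2I).$$

By optimality and Carathéodory's theorem, $0$ is a convex combination of at most three maximizers $\alpha$. Suppose the minimum value were nonnegative. Then each of the corresponding matrices $A(\alpha)$ would have at most $3L$ positive eigenvalues. The negative of one of them is a nonnegative combination of at most two others, so this one would also have at most $6L$ negative eigenvalues. Its rank would be at most $9L=54D+63$, contrary to Assumption 2. Thus the minimum is negative, and every $A(\alpha)$ has at least $3L+1$ positive eigenvalues.

By Assumption 1, for each small $R>0$ there is a point $\hat x$ with $(g_0,g_1,g_2)(\hat x)=R^2(1,\lambda_1,\lambda_2)$, and $\hat x\to\bar x$ as $R\to0$. Fix $R$ so small that the remaining constraints hold strictly within distance $R$ of $\hat x$.

Define $\mathcal Q(e):=\big(e^T(\lambda_jI-A_j)e\big)_{j=1,2}$. Dines' theorem [10] states that the joint range of two real quadratic forms on a vector space is a convex cone. On any subspace of codimension at most $3L$, the range of $\mathcal Q$ lies in no half-plane, by the first paragraph. That range is therefore all of $\mathbb R^2$.

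Diagonalizing $q_1$ and $q_2$ separately, write

$$(q_1(w),q_2(w))=\sum_{l=1}^L\chi_l(w)^2s_l,$$

with linear forms $\chi_l$ and vectors $s_l\in\{\pm(1,0),\pm(0,1)\}$. Choose $e_1,\dots,e_L$ successively so that $\mathcal Q(e_l)=s_l$ and $e_l$ is orthogonal to

$$\nabla g_0(\hat x),\ \nabla g_1(\hat x),\ \nabla g_2(\hat x),\qquad e_k,\ A_1e_k,\ A_2e_k\quad(k<l).$$

This is possible because each step imposes at most $3L$ linear conditions. The map $Ew:=\sum_l\chi_l(w)e_l$ then satisfies (2). It is injective, since the $e_l$ are nonzero and orthogonal and the $\chi_l$ vanish simultaneously only at $0$. □

## 4 The result

We first bound the order of certain positive semidefinite factorizations (Theorem 1). We then show that every accurate relaxation provides such a factorization (Theorem 2).

Fix $0<\theta<\theta_D$ and put $s:=(D-9)/2$. Since $\theta_D=(s-4)/(4s+4)$, we may choose $N\ge2$ so large that

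$$\sigma:=\frac1s+\frac1{N+1}\qquad\text{satisfies}\qquad\frac{1-4\sigma}{1+\sigma}\ge4\theta .\tag{3}$$

Take $z^l,\nu_l$ from Lemma 3, and set $\kappa:=1/\sum_l|\nu_l|$.

The construction uses three copies of the following block. Let $\mathcal P$ be the set of *points* $p=(t,u,v)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$ with $|t|\le1$ and $\|u\|,\|v\|\le2$. Let $\mathcal B$ be the set of *parameters* $\omega=(S,\gamma,d,\beta)$, where $S$ is a skew-symmetric $D\times D$ matrix, $\gamma,d\in\mathbb R^D$, $\beta\in\mathbb R$, and

$$\|S\|\le1,\qquad\|\gamma\|\le2,\qquad\|d\|\le3,\qquad|\beta|\le\pi .$$

With $H:=S+\frac12\gamma\gamma^T$, define the following linear functions of $(w_0,p)$:

$$\zeta:=t-\gamma^Tu-\beta w_0,\qquad\rho:=v+t\gamma-Hu-w_0d,\qquad\ell:=2\beta\zeta+\beta^2w_0+2d^Tu .$$

Because $u^TSu=0$, they satisfy

$$t^2+2u^Tv=\zeta^2+w_0\ell+2u^T\rho .\tag{4}$$

The homogenizing variable $w_0$ equals $1$ except in the proof of Theorem 2. Thus (4) says that, on the affine subspace $\rho=0$, one fixed quadratic form agrees with $\zeta^2$ up to an affine function. For $\omega\in\mathcal B^3$ and $p\in\mathcal P^3$, subscripts $1,2,3$ refer to the three copies, and $\zeta=(\zeta_1,\zeta_2,\zeta_3)$.

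Let $0<\delta\le1$. A *$\delta$-factorization of order $r$ with bound $C_0$* is a pair of Borel maps $U:\mathcal B^3\to\mathbb S^r_+$ and $V:\mathcal P^3\to\mathbb S^r_+$, each taking finitely many values, such that $U(\omega)\bullet V(p)\le C_0$ everywhere and

$$|U(\omega)\bullet V(p)-P(\delta,\zeta)|\le\kappa\delta^4\qquad\text{whenever }\rho_1=\rho_2=\rho_3=0 .\tag{5}$$

From here on, constants may depend on $D$, $\theta$ and $C_0$.

In each block, we will restrict $V$ to a *line*

$$p(t)=(t,\ u^0+tu^1,\ v^0+tv^1),\qquad|t|\le1 .$$

A random line is drawn as follows. The vector $u^1$ is uniform on the unit sphere, and $v^1$ is uniform in the unit ball of $(u^1)^\perp$. Independently, $u^0$ and $v^0$ are uniform in the balls of radii $1/2$ and $1$. Given a line, a skew-symmetric $S$ with $\|S\|\le1$, and a real number $y$, put

$$\gamma=Su^1-v^1,\qquad d=v^0-Hu^0,\qquad\beta=y-\gamma^Tu^0 .\tag{6}$$

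Then $\gamma^Tu^1=0$, and substitution gives

$$\rho=0\quad\text{and}\quad\zeta=t-y\qquad\text{along the line.}\tag{7}$$

Also $\|\gamma\|\le2$ and $\|d\|\le3$, and $|\beta|\le3$ when $|y|\le2$. We write $\mathbb E_S$ for the average over $S$ uniform in the unit ball of skew-symmetric matrices. The next lemma shows that this average suppresses high frequencies in $y$.

**Lemma 5** *Let $G(S,\gamma,d)$ be a Borel function with values in the complex matrices of some order. Assume that $\|G\|\le1$, and that $G$ vanishes unless $\|S\|\le1$, $\|\gamma\|\le2$ and $\|d\|\le3$. For real $\xi\ne0$, let*

$$J:=\mathbb E_S\big[G(S,\gamma,d)\,e^{-\mathrm i\xi\gamma^Tu^0}\big],$$

*with $\gamma,d$ given by (6). Then, for a random line, $\mathbb E\|J\|^2\le C|\xi|^{-(D-3)}$, where $C$ depends only on $D$.*

*Proof* Regard $J$ as a function of $v^0\in\mathbb R^D$. Let $\hat J$ be its Fourier transform, with dual variable $\eta$, and let $\hat G$ be the Fourier transform of $G$ in $d$. By Plancherel's theorem,

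$$\mathbb E\|J\|^2\le C\,\mathbb E_{u^1,v^1}\int\mathbb E_{u^0}\|\hat J\|^2\,d\eta,\qquad\hat J=\mathbb E_S\big[\hat G(S,\gamma,\eta)\,e^{-\mathrm i\Theta^Tu^0}\big],\tag{8}$$

where $\Theta:=\xi\gamma+H^T\eta$. Setting $\tau:=\xi+\frac12\gamma^T\eta$ and $\psi:=\tau u^1-\eta$, we have

$$\Theta=S\psi-\tau v^1 .$$

Since $\gamma^T\psi=-\gamma^T\eta$, we also have $\xi u^1-\eta=\psi+\frac12(\gamma^T\psi)u^1$. Hence

$$\|\xi u^1-\eta\|\le2\|\psi\|.\tag{9}$$

Fix $u^1,v^1$ and $\eta\ne\xi u^1$. Take orthonormal coordinates in which $u^1$ and $\eta$ lie in the plane of the first two axes. Then $\tau$ and $\psi$ depend on $S$ only through the entry $S_{12}$. Given $S_{12}$, rotate this plane so that $\psi$ points along the first axis. The rotation preserves $S_{12}$ and the Lebesgue measure on the other entries. Let $g:=(S_{31},\dots,S_{D1})$, and let $S'$ collect the remaining independent entries, including $S_{12}$. Then $\Theta$ equals $\|\psi\|\,(0,0,g)$ plus a vector depending only on $S'$.

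For fixed $S'$, Plancherel's theorem in the last $D-2$ coordinates of $u^0$ gives

$$\mathbb E_{u^0}\Big\|\int\hat G\,e^{-\mathrm i\Theta^Tu^0}dg\Big\|^2\le C\|\psi\|^{-(D-2)}\int\|\hat G\|^2dg .$$

By the Cauchy–Schwarz inequality, the same bound holds without the power of $\|\psi\|$. It therefore holds with the intermediate power $\|\psi\|^{-(D-3)}$. Applying Cauchy–Schwarz over the bounded range of $S'$, and then (9), we obtain

$$\mathbb E_{u^0}\|\hat J\|^2\le C\,\|\xi u^1-\eta\|^{-(D-3)}\ \mathbb E_S\|\hat G(S,\gamma,\eta)\|^2 .\tag{10}$$

It remains to average over $u^1$ and $v^1$. For fixed $S$ and $u^1$, the vector $\gamma=Su^1-v^1$ is uniform in a ball of radius $1$ inside the centered ball of radius $2$ in $(u^1)^\perp$. At the cost of a factor $2^{D-1}$, we may take $\gamma$ uniform in the larger ball. The law of $(u^1,\gamma)$ is then orthogonally invariant and independent of $S$. So, given $S$ and $\gamma$, the vector $u^1$ is uniform on the unit sphere of $\gamma^\perp$. This sphere has dimension $D-2$, and so, uniformly in $\eta$,

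$$\mathbb E\big[\|\xi u^1-\eta\|^{-(D-3)}\,\big|\,S,\gamma\big]\le C|\xi|^{-(D-3)} .$$

Finally, $\int\|\hat G(S,\gamma,\eta)\|^2d\eta\le C$ for all $S$ and $\gamma$. Combining these two bounds with (8) and (10) proves the lemma. □

Propositions 1 and 2 carry out the two steps described in Sect. 2. "Periodic" means $2\pi$-periodic in each variable.

**Proposition 1** *Suppose that a $\delta$-factorization of order $r$ with bound $C_0$ exists, and let $\Lambda\ge1$ be an integer. Then there are a continuous periodic map $W:\mathbb R^3\to\mathbb S^r_+$ and a map $\tilde V:[-1,1]^3\to\mathbb S^r_+$ such that:*

*(a) $\operatorname{trace}W(y)\le C_0$ and $\operatorname{trace}\tilde V(t)\le r$;*

*(b) $|W(y)\bullet\tilde V(t)-P(\delta,t-y)|\le\kappa\delta^4$ for $t\in[-1,1]^3$ and $y\in[-2,2]^3$;*

*(c) $W$ is uniformly within $C\Lambda^{-s}$ of a trigonometric polynomial of degree at most $\Lambda$ in each variable.*

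*Proof* Rescale $U$ and $V$ by Lemma 2, and extend $U$ periodically from $\beta\in[-\pi,\pi)^3$. Draw three independent random lines, one for each block. Let $\tilde V(t):=V(p_1(t_1),p_2(t_2),p_3(t_3))$ and

$$W(y):=\mathbb E_{S_1,S_2,S_3}\,U(\omega_1,\omega_2,\omega_3),$$

where (6) determines $\omega_j$ from $S_j$, $y_j$ and the $j$th line. Property (a) is immediate, and (b) follows from (5) and (7).

The Fourier coefficient of $W$ at $\xi\in\mathbb Z^3$ is

$$\hat W(\xi)=\mathbb E_{S_1,S_2,S_3}\Big[\hat U_\xi\prod_{j=1}^3e^{-\mathrm i\xi_j\gamma_j^Tu_j^0}\Big].$$

Here $\hat U_\xi$ is the Fourier coefficient of $U$ with respect to $\beta$. It is a function of the three triples $(S_j,\gamma_j,d_j)$ and has norm at most $C_0$.

For $\xi\ne0$, choose $j$ with $|\xi_j|=\|\xi\|_\infty$. Fix the other two lines and perform their averages. What remains is $C_0$ times an expression of the form in Lemma 5. Hence $\mathbb E\|\hat W(\xi)\|\le C\|\xi\|_\infty^{-(D-3)/2}$, and

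$$\mathbb E\sum_{\|\xi\|_\infty>\Lambda}\|\hat W(\xi)\|\le C\sum_{k>\Lambda}k^{2-(D-3)/2}\le C\Lambda^{-s}.$$

Fix three lines for which the sum on the left is at most $C\Lambda^{-s}$. The Fourier series of $W$ then converges uniformly to a continuous function that equals $W$ almost everywhere and satisfies (c). Replace $W$ by this function. Positive semidefiniteness, (a) and (b) persist by continuity. □

**Proposition 2** *Suppose that $W$ and $\tilde V$ are as in Proposition 1, and that $\delta\|z^l\|\le1$ for all $l$. Then*

$$\frac{\delta^4}{r}\le C\Big(\Lambda^{-s}+(\delta r\Lambda)^{N+1}\Big).\tag{11}$$

*Proof* Define $\Phi(t):=\sum_l\nu_lW(t-\delta z^l)$. For $t\in[-1,1]^3$, property (b) and Lemma 3 give

$$\Phi(t)\bullet\tilde V(t)\le\sum_l\nu_lP(\delta,\delta z^l)+\kappa\delta^4\sum_l|\nu_l|=-\delta^4 .$$

Since $\operatorname{trace}\tilde V(t)\le r$, there is a unit vector $e(t)\in\mathbb R^r$ with $e(t)^T\Phi(t)e(t)\le-\delta^4/r$.

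Let $M:=750r\Lambda$, and let $\mathcal G$ be the grid of spacing $2\pi/M$ through the origin of the torus $\mathbb T:=(\mathbb R/2\pi\mathbb Z)^3$. Consider two subspaces of the functions $\varphi:\mathcal G\to\mathbb C^r$.

- The first consists of the functions with $\varphi(t)\in\mathbb C\,e(t)$ on $[-1,1]^3$ and $\varphi(t)=0$ elsewhere. Its dimension is at least $(M/2\pi)^3$.
- The second consists of the restrictions of trigonometric polynomials with frequencies in $\{0,\dots,M-\Lambda-1\}^3$. Its codimension is $r(M^3-(M-\Lambda)^3)\le3r\Lambda M^2$.

Because $750>3(2\pi)^3$, the two subspaces share a nonzero element $\varphi$. We regard it as a trigonometric polynomial on $\mathbb T$.

The means over $\mathcal G$ and over $\mathbb T$ agree for trigonometric polynomials of degree less than $M$ in each variable. In particular, we may normalize $\|\varphi\|^2$ to have mean $1$ on both. By (c), $\Phi$ is within $C\Lambda^{-s}$ of a trigonometric polynomial $\Phi_\Lambda$ of degree at most $\Lambda$, and $\varphi^*\Phi_\Lambda\varphi$ has degree at most $M-1$. The mean of $\varphi^*\Phi\varphi$ over $\mathcal G$ is at most $-\delta^4/r$. Therefore, with the measure on $\mathbb T$ normalized,

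$$\int_{\mathbb T}\varphi^*\Phi\varphi\le-\frac{\delta^4}r+C\Lambda^{-s}.\tag{12}$$

We now bound this integral from below. We may assume $\delta M\le1$, since otherwise (11) is trivial. Translating each term gives

$$\int_{\mathbb T}\varphi^*\Phi\varphi=\int_{\mathbb T}\sum_l\nu_l\,\big\|W(y)^{1/2}\varphi(y+\delta z^l)\big\|^2dy .\tag{13}$$

Let $\varphi_N(y,z)$ be the Taylor polynomial of degree $N$ of $z\mapsto\varphi(y+\delta z)$. For real $a$, the Taylor remainder of $e^{\mathrm ia}$ has modulus at most $|a|^{N+1}$. So Parseval's identity yields

$$\big\|\varphi(\cdot+\delta z^l)-\varphi_N(\cdot,z^l)\big\|_{L^2(\mathbb T)}\le C(\delta M)^{N+1}.$$

By (a), replacing $\varphi(y+\delta z^l)$ with $\varphi_N(y,z^l)$ changes (13) by at most $C(\delta M)^{N+1}$. For each $y$, the function $z\mapsto\|W(y)^{1/2}\varphi_N(y,z)\|^2$ is a sum of squares of real polynomials of degree at most $N$. By Lemma 3, the modified integrand is nonnegative. Thus (13) is at least $-C(\delta M)^{N+1}$, and comparison with (12) proves (11). □

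**Theorem 1** *Every $\delta$-factorization with bound $C_0$ has order $r\ge\delta^{-4\theta}/C$, where $C$ depends only on $D$, $\theta$ and $C_0$.*

*Proof* We may assume that $\delta$ is small enough for Proposition 2 to apply. Let $C_1\ge1$ be the constant in (11), and put

$$Z:=2C_1r/\delta^4,\qquad\Lambda:=\lceil Z^{1/s}\rceil\le2Z^{1/s}.$$

Then (11) gives $2/Z\le1/Z+(\delta r\Lambda)^{N+1}$, and hence $2\delta rZ^\sigma\ge1$. That is, $r^{1+\sigma}\ge\delta^{-(1-4\sigma)}/C$. The result follows from (3). □

We can now prove the main result of the paper.

**Theorem 2** *Let $D\ge18$ and $0<\theta<\theta_D$. Under Assumptions 1 and 2, every semidefinite relaxation of $(E_m)$ with error at most $\epsilon>0$ has size at least $\epsilon^{-\theta}/C$. The constant $C$ depends only on $D$, $\theta$ and the constraints.*

*Proof* Let $w=(w_0,w_1,w_2,p_1,p_2,p_3)\in\mathbb R^{6D+6}$, where $p_j=(t_j,u_j,v_j)$. Define

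$$h_j:=t_j^2+2u_j^Tv_j,\qquad q_1:=w_0w_1-h_1+h_2,\qquad q_2:=w_0w_2-h_3 .$$

The forms $q_1$ and $q_2$ have ranks $4D+4$ and $2D+3$, and their kernels intersect trivially. Take $\hat x,\lambda,R,E$ from Lemma 4. Each $x\in\mathbb R^n$ has a unique expression $x=\hat x+Ew+x'$ with $E^Tx'=0$, so $w$ and $x'$ are affine functions of $x$.

We first construct the objectives. Given $\omega\in\mathcal B^3$ and $0<\delta\le1$, let

$$B_1:=w_1-\ell_1+\ell_2,\qquad B_2:=w_2-\ell_3,\qquad f_0:=B_1^2+B_2^2+2\delta^2(\zeta_1^2+\zeta_2^2)-4\delta\zeta_3B_1 .$$

Then $f_0$ is quadratic in $x$. By (4),

$$\begin{aligned}e_1&:=w_0B_1-(\zeta_1^2-\zeta_2^2)=q_1+2u_1^T\rho_1-2u_2^T\rho_2,\\ e_2&:=w_0B_2-\zeta_3^2=q_2+2u_3^T\rho_3 .\end{aligned}\tag{14}$$

Write $B=(B_1,B_2)$ and $e=(e_1,e_2)$. Eliminating $w_0$ gives

$$(\zeta_3B_1)^2=B_1B_2(\zeta_1^2-\zeta_2^2)+B_1(B_2e_1-B_1e_2)\le\|B\|^2\Big(\tfrac12(\zeta_1^2+\zeta_2^2)+\|e\|\Big).$$

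By the arithmetic–geometric mean inequality,

$$4\delta|\zeta_3B_1|\le\|B\|^2+2\delta^2(\zeta_1^2+\zeta_2^2)+4\delta^2\|e\|,\qquad\text{and so}\qquad f_0\ge-4\delta^2\|e\| .$$

Put $\Delta:=(\|x'\|^2+\sum_j\|\rho_j\|^2)^{1/2}$ and $g:=g_0+g_1+g_2$. On $F$, all variables are bounded and each $g_i$ is nonnegative. Thus (2) and (14) imply $\|e\|\le C_2(\Delta+g)$ on $F$, with $C_2$ independent of $\omega$ and $\delta$. For any constant $K\ge4C_2$, the quadratic function

$$f_\omega:=f_0+K(\Delta^2+g)$$

therefore satisfies

$$f_\omega\ge K\Delta^2-4C_2\delta^2\Delta\ge-4C_2^2\delta^4/K\qquad\text{on }F.$$

The norm of its coefficient vector is at most a constant $C_K$, independent of $\omega$ and $\delta$.

Now let $\mathcal R$ have size $r$ and error at most $\epsilon$. Let $\phi_\omega$ be the affine function of $(x,X)$ obtained from

$$f_\omega+\mu,\qquad\mu:=4C_2^2\delta^4/K+C_K\epsilon,$$

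by replacing $xx^T$ with $X$. Then $\phi_\omega\ge0$ on $\mathcal R$.

Next we construct the feasible points. For $p\in\mathcal P^3$, let

$$w(p):=(1,\ h_1-h_2,\ h_3,\ p),\qquad\tau(p):=\frac R{\|Ew(p)\|},\qquad x(p):=\hat x+\tau(p)Ew(p).$$

Both $q_1$ and $q_2$ vanish at $w(p)$. By Lemma 4, $x(p)$ belongs to $F$ and has $g=0$ and $x'=0$. Moreover, $\tau(p)$ is bounded above and away from zero. By homogeneity,

$$\tau(p)^{-2}\phi_\omega\big(x(p),x(p)x(p)^T\big)=f_0+K\sum_j\|\rho_j\|^2+\tau(p)^{-2}\mu,\tag{15}$$

where $f_0$ and $\rho_j$ on the right are evaluated at $w(p)$. When all $\rho_j$ vanish, (14) gives $e=0$, and hence $f_0=P(\delta,\zeta)$.

Choose first $K$ and then $C_3$ so large that $\delta:=(C_3\epsilon)^{1/4}$ makes $\tau(p)^{-2}\mu\le\kappa\delta^4/2$ for all $p$. We may assume $\delta\le1$, since the theorem is trivial for $\epsilon$ bounded away from zero. By Lemma 1, the function (15) has the form $U(\omega)\bullet V(p)$ with matrices in $\mathbb S^{r+1}_+$. It is bounded by a constant $C_0$ independent of $\epsilon$.

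The function (15) is also continuous on the compact set $\mathcal B^3\times\mathcal P^3$. So replacing $\omega$ and $p$ by nearest points in sufficiently fine finite subsets changes it by at most $\kappa\delta^4/2$. The result is a $\delta$-factorization of order $r+1$. Theorem 1 gives $2r\ge r+1\ge(C_3\epsilon)^{-\theta}/C$. □

**Corollary 1** *Suppose that Assumption 1 holds and that every nontrivial linear combination of $I,A_1,A_2$ has rank at least $1036$. Let $r(\epsilon)$ be the least size of a semidefinite relaxation with error at most $\epsilon\in(0,1]$. Then*

$$\epsilon^{-1/45}/C\ \le\ r(\epsilon)\ \le\ C\epsilon^{-n}.$$

*In particular, no semidefinite relaxation is exact for all objectives.*

*Proof* The lower bound is Theorem 2 with $D=18$, since $\theta_{18}=1/44$. For the upper bound, take a net of $F$ whose mesh is a small multiple of $\epsilon$. It has $O(\epsilon^{-n})$ points. The convex hull of their lifts $(x,xx^T)$, enlarged by a small cube, is a relaxation with error at most $\epsilon$. It is an affine image of a polyhedron with $O(\epsilon^{-n})$ inequalities. □

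For an example, let $\mu>0$ and $n\ge54D+66$, and consider the three ellipsoids

$$\|x\|\le1,\qquad x_1\ge\mu\Big(\sum_{i=1}^ni\,x_i^2-3\Big),\qquad x_2\ge\mu\Big(\sum_{i=1}^ni^2x_i^2-9\Big).$$

Assumption 1 holds at the third coordinate vector. A nonzero polynomial of degree at most two has at most two roots, so every nontrivial combination of $I,A_1,A_2$ has rank at least $n-2$. Theorem 2 thus applies for every $\mu>0$, with a constant that depends on $\mu$. At $\mu=0$, the constraints become the intersecting linear constraints $x_1\ge0$ and $x_2\ge0$.

The rank bound in this example holds even for complex combinations. The pairs $(A_1,A_2)$ that violate this complex rank bound therefore form a proper algebraic subset. Hence Assumption 2 is generic when $n\ge54D+66$.

## 5 An extension

Theorem 1 makes no reference to trust regions, and it has consequences elsewhere. Recall that the *positive semidefinite rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $U_i\bullet V_j$ with $U_i,V_j\in\mathbb S^r_+$. Genericity and counting arguments show that some matrices of rank three have positive semidefinite rank polynomial in their size [5, 15]. We know of no earlier explicit example with bounded rank and polynomially bounded integer entries.

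Let $n:=3D+4$. For an integer $k\ge1$, define the nonnegative integer matrix

$$M_k(A,x):=P(Ax),\qquad A\in\{-k,\dots,k\}^{4\times n},\quad x\in\{-k,\dots,k\}^n .$$

Its size and its entries are polynomial in $k$. Its rank is at most $\binom{n+3}4$, independently of $k$.

**Proposition 3** *Let $D\ge18$, $n=3D+4$, and $0<\theta<\theta_D$. There is a constant $C$, depending only on $D$ and $\theta$, such that the following hold.*

*(a) The positive semidefinite rank of $M_k$ is at least $k^\theta/C$. So is the size of every exact SDP formulation of the polytope $\operatorname{conv}\{x^{\otimes4}:x\in\{-k,\dots,k\}^n\}$.*

*(b) Every semidefinite outer approximation of $\operatorname{conv}\{x^{\otimes4}:x\in\mathbb R^n,\ \|x\|\le1\}$ within Hausdorff distance $\epsilon$ has size at least $\epsilon^{-\theta}/C$.*

*Proof* For $p\in\mathcal P^3$, let $x(p):=(1,t_1,u_1,t_2,u_2,t_3,u_3)$, so that $\|x(p)\|\le4$. For $\omega\in\mathcal B^3$ and $\delta\le1$, there is a matrix $A(\omega)$ with entries in $[-4,4]$ such that $A(\omega)x(p)=(\delta,\zeta)$.

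For (a), round $kA(\omega)/4$ and $kx(p)/4$ toward zero to obtain integer arrays $\tilde A$ and $\tilde x$. Then

$$(4/k)^8M_k(\tilde A,\tilde x)=P(\delta,\zeta)+O(1/k)$$

uniformly. For large $k$, take $\delta^4$ to be a sufficiently large constant multiple of $1/k$. Any positive semidefinite factorization of $M_k$ then yields a $\delta$-factorization of the same order with a constant bound, and Theorem 1 applies. Each $P(Ax)$ is a linear function of $x^{\otimes4}$ that is nonnegative on the polytope, so the second claim follows from Lemma 1.

For (b), the linear function of $x^{\otimes4}$ given by $P(A(\omega)x)$ has bounded coefficients. It is therefore at least $-C\epsilon$ on the approximation. Add $C\epsilon$, apply Lemma 1 at the points $(x(p)/4)^{\otimes4}$, and multiply by $4^4$. Take $\delta^4$ to be a sufficiently large constant multiple of $\epsilon$, and pass to finite subsets as in the proof of Theorem 2. This again gives a $\delta$-factorization with a constant bound. □

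We close with the limits of the argument. We have not tried to optimize the rank threshold, and we do not know whether the true exponent in Corollary 1 grows with $n$. Assumption 2 excludes linear and ball constraints, so we claim no lower bound for them. The proof also needs two quadratic constraints in addition to the ball. It leaves open whether the intersection of just two ellipsoids has relaxations of size polylogarithmic in $1/\epsilon$.
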